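# Sparse Graph Laplacians with Optimally Accurate Eigenvectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately the eigenvectors of a graph Laplacian can estimate the Laplace–Beltrami eigenfunctions of an unknown $d$-dimensional manifold. A graph has non-negative weights, so its Laplacian approximates the differential operator to second order at best. The known convergence rates of its eigenvectors, such as $n^{-2/(d+4)}$, do not improve with the smoothness of the manifold, and graph methods have been regarded as unable to exploit smoothness. We show that the eigenvectors have no such limitation. Let the manifold be of class $C^\beta$, where $\beta>2$ is any non-integer. From $n$ sample points with fill distance $h$, we construct a graph with symmetric non-negative weights and $O(n)$ short edges whose eigenvectors have error $O(h^\beta)$ in the maximum norm. For independent samples the rate is $(\log n/n)^{\beta/d}$, and the sampling density only has to be bounded below. We also prove that no estimator improves the order $h^\beta$, or the exponent $\beta/d$ for independent samples.

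## 1 Introduction

We analyze the estimation of Laplace–Beltrami eigenfunctions from points sampled on an unknown manifold. These eigenfunctions are the population targets of Laplacian eigenmaps under uniform sampling [2] and of density-corrected diffusion maps [12]. They serve as features for dimension reduction, clustering and semi-supervised learning. The standard estimator joins nearby points by edges with non-negative weights and computes the eigenvectors of the graph Laplacian.

The accuracy of this estimator has been studied extensively. Burago et al. [4] treated deterministic nets. For independent samples, up to logarithmic factors, García Trillos et al. [16] obtained the eigenvalue rate $n^{-1/(2d)}$. Calder and García Trillos [6] obtained $n^{-1/(d+4)}$ for eigenvalues and eigenvectors, and Calder et al. [7] extended this rate to the maximum norm. See [11, 26] for Gaussian kernels. García Trillos, Li and Venkatraman [17] reached $n^{-2/(d+4)}$. They proved that this rate is minimax in the $H^1$ norm for a density-weighted operator with a $C^2$ density, and they proposed studying the estimation problem in other metrics. Smoother densities are considered in [9]. In those minimax results the difficulty comes from the density, on which the Laplace–Beltrami operator does not depend.

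None of the above rates for graphs has an exponent larger than $2/d$, even on an infinitely smooth manifold. Higher-order methods are available through local polynomials [24] or radial basis functions [19], but they give up non-negative weights, and also symmetry or sparsity. Cabannes and Bach [5] advocate replacing graphs by Galerkin methods, partly because graphs do not exploit smoothness. This leaves two questions. What is the best possible uniform accuracy for Laplace–Beltrami eigenfunctions? Can a graph Laplacian attain it?

We answer both questions. On $C^\beta$ manifolds, the optimal accuracy from a sample with fill distance $h$ is of order $h^\beta$, and the minimax exponent for independent samples is $\beta/d$. Both are attained by a graph with $O(n)$ edges, whose weights are computed from local information. The rate is faster than $n^{-1/2}$ when $\beta>d/2$. On a $C^\infty$ manifold, every polynomial rate is attainable.

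The construction has three ingredients. First, the vertex weights are obtained by moment matching. This is the calibration technique of Deville and Särndal [14], and Kawakita and Kanamori [21] used moment matching to gain accuracy by estimating a density ratio known to equal one. Second, we discretize a compactly supported function of the Laplace–Beltrami operator, which has exactly the same eigenfunctions as the operator. Third, we remove negative and superfluous edges by rerouting them through their midpoints, without losing any order of accuracy.

The rest of the paper proceeds in this order. Section 2 formulates the problem. Section 3 constructs the vertex weights, and Section 4 the edge weights. Section 5 computes them without knowledge of the manifold. Section 6 proves the upper bound and Section 7 the lower bounds. Section 8 concludes.

## 2 Problem Setup

Fix integers $1\le d<D$, a non-integer $\beta>2$ and a constant $B$. Put $q=\lfloor\beta\rfloor+1$, so that $\beta<q<\beta+1$. Distances and balls are Euclidean.

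Let $\mathcal M$ be the class of compact connected $d$-dimensional submanifolds $M\subset\mathbb R^D$ without boundary, of volume at most $B$, with the following property. Within distance $1/B$ of any $x\in M$, the manifold coincides with the graph $\{x+y+\Phi_x(y)\}$ of a map $\Phi_x:T_xM\to(T_xM)^\perp$ satisfying
$$\Phi_x(0)=0,\qquad \nabla\Phi_x(0)=0,\qquad \|\Phi_x\|_{C^\beta}\le B .$$
Let $L=-\Delta_M$ have eigenvalues $0=\lambda_1<\lambda_2\le\cdots$ and eigenfunctions $u_k$, orthonormal for the volume measure.

We observe a set $X=\{x_1,\dots,x_n\}\subset M$ that is *$h$-dense*: every point of $M$ is within distance $h$ of $X$. Nothing else is assumed about $X$. We identify the index $i$ with the point $x_i$, and a function with its vector of values on $X$.

A *graph* on $X$ is a symmetric matrix $W$ with non-negative entries and positive row sums, called degrees. Loops are allowed, as in diffusion maps. Its Laplacian is a positive multiple of $I-\mathrm{diag}(W\mathbf 1)^{-1}W$.

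Since eigenvalues may be multiple, we estimate eigenspaces. Given $\Lambda>0$ and $0<\gamma\le1$, a block $J$ of consecutive indices is *isolated* if $\lambda_k\le\Lambda$ and $|\lambda_k-\lambda_l|\ge\gamma$ for all $k\in J$, $l\notin J$. Let $U_J(M)\subset\mathbb R^n$ be the restriction of $\mathrm{span}\{u_k:k\in J\}$ to $X$. For subspaces of $\mathbb R^n$, let $\mathrm{dist}(U,U')$ be the Hausdorff distance between their unit balls, with both the balls and the distance taken in the maximum norm.

We use four standard facts. Their constants are uniform over $\mathcal M$.

* **(S1)** The interior Schauder estimates hold in the charts above, and $\|f\|_{L^{2+2/d}}\le C\|f\|_{H^1}$ on $M$ [18]. In particular, $\|u_k\|_{C^\beta}\le C_\Lambda$ when $\lambda_k\le\Lambda$.
* **(S2)** The heat kernel satisfies $t^{d/2}H_t(x,x')-(4\pi)^{-d/2}e^{-|x-x'|^2/4t}\to0$ as $t\to0$, uniformly in $x,x'$ and $M$. This is the leading term of the parametrix for operators with Hölder coefficients [15]. Consequently $H_t(x,x)\le C\max(1,t^{-d/2})$, and at most $C_\Lambda$ eigenvalues lie in $[0,\Lambda]$.
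* **(S3)** The wave $\cos(t\sqrt L)f$ is supported within geodesic distance $|t|$ of the support of $f$, and depends only on the metric there [10, 25].
* **(S4)** For a uniformly elliptic operator $-\mathrm{div}(a_0\nabla)$ with smooth coefficients on a ball in $\mathbb R^d$, the Dirichlet Green function satisfies $|\nabla_y^l\nabla_{y'}G(y,y')|\le C_l|y-y'|^{1-d-l}$ for $l\ge0$ and $y\ne y'$ [22]. Here $C_l$ depends on the ball, the ellipticity and finitely many derivatives of $a_0$.

**Remark 1.** Non-negativity does limit the approximation of the operator, by a classical argument. At $x_i$, the functions $|x-x_i|^2$ and $|x-x_i|^4$ have Laplacians $2d$ and $0$. If $a_j\ge0$ and $\sum_ja_j|x_j-x_i|^2\ge d$, then
$$\sum_ja_j|x_j-x_i|^4\ge d\min_{j\ne i}|x_j-x_i|^2 .$$
So on well-separated points, no graph Laplacian approximates $L$ beyond second order.

## 3 Vertex Weights by Moment Matching

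We work at three scales,
$$h,\qquad r=Ah,\qquad \varepsilon=A^2h,$$
where $A$ is a large constant fixed in Section 4. The symbol $C_0$ denotes constants depending only on $d$ and $\beta$. The symbols $c$, $C$ and $O(\cdot)$ may also depend on $A$ and $\mathcal M$, and from Section 6 onward on $\Lambda$ and $\gamma$. We always take $h$ small in terms of these quantities. In particular, $M$ is nearly flat at scale $\varepsilon$.

Let $Y$ be a maximal $h$-separated subset of $X$. We call its elements *hubs*. They are $2h$-dense in $M$. Let $Z$ be a maximal $r$-separated subset of $Y$, and define
$$\psi_z(x)=\frac{(4-|x-z|^2/r^2)_+}{\sum_{z'\in Z}(4-|x-z'|^2/r^2)_+},\qquad z\in Z .$$
These functions form a partition of unity on $M$. Each $\psi_z$ is supported in $B(z,2r)$, is $C_0/r$-Lipschitz on $M$, and is at least $1/C_0$ on $M\cap B(z,r)$.

For a hub $z$, put $Y_z=Y\cap B(z,\varepsilon/10)$. Let $\Pi_z$ be an orthogonal projection of rank $d$ minimizing the mean of $|(I-\Pi)(x-z)|^2$ over $x\in Y_z$. The true tangent projection gives the value $O(\varepsilon^4)$, and the tangent coordinates of $Y_z$ have second moment matrix at least $\varepsilon^2I/C_0$. Hence $\Pi_z$ is within $O(h)$ of the tangent projection at $z$.

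Near $z$, therefore, $M$ is the graph of a map $\Phi^z$ over the range of $\Pi_z$. This map has bounded $C^\beta$ norm, and $|\nabla\Phi^z(y)|\le Ch$ for $|y|\le10\varepsilon$. Let $\mathcal P_z^l$ be the space of polynomials of degree at most $l$ in $y=\Pi_z(x-z)$.

For $|x_i-z|\le\varepsilon$, let $e_{z,i}\in\mathbb R^n$ be the vector such that $e_{z,i}^Tv$ is the value at $x_i$ of the least squares fit to $v$ on $Y_z$ from $\mathcal P_z^q$. For large $A$, the root mean square of such a polynomial over $Y_z$ is comparable to its supremum on $|y|\le10\varepsilon$. Thus
$$\operatorname{supp}e_{z,i}\subset Y_z,\qquad \|e_{z,i}\|_\infty\le C_0(h/\varepsilon)^d,\qquad e_{z,i}^Tp=p(x_i)\quad(p\in\mathcal P_z^q).\tag{1}$$

We next define preliminary weights $b_{z,i}$ for $z\in Z$ and $x_i\in B(z,2r)$.

* If $x_i$ is a hub, project the hubs of $B(z,4r)$ by $\Pi_z$, and let $b_{z,i}$ be the $d$-dimensional volume of the Voronoi cell of the projection of $x_i$. It lies between $h^d/C_0$ and $C_0h^d$.
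* Otherwise, let $b_{z,i}=h^d/(An_i)$, where $n_i$ counts the non-hubs with the same nearest hub as $x_i$.

Set $b_{z,i}=0$ outside $B(z,2r)$. We correct these weights to
$$m_{z,i}=b_{z,i}\,\psi_z(x_i)\,(1+\omega_z(x_i)),\qquad m_i=\sum_{z\in Z}m_{z,i},$$
where $\omega_z\in\mathcal P_z^{2q}$ solves the moment matching equations
$$\sum_im_{z,i}\,p(x_i)=\int_M\psi_z\,p\qquad\text{for all }p\in\mathcal P_z^{2q}.\tag{2}$$

**Lemma 1.** *For large $A$, the system (2) has a unique solution, and $|\omega_z|\le1/2$ on $B(z,2r)$. All $m_i$ are positive, and $h^d/C_0\le m_i\le C_0h^d$ for hubs. A ball of radius $t\in[h,10\varepsilon]$ has total mass at most $C_0t^d$, of which non-hubs carry at most $C_0t^d/A$.*

*Proof.* Take an orthonormal basis of $\mathcal P_z^{2q}$ for the measure $r^{-d}\psi_z\,d\mathrm{vol}$. By equivalence of norms on polynomials, its elements are bounded by $C_0$ and are $C_0/r$-Lipschitz on $B(z,4r)$.

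Let $p$ be a basis element or a product of two. In $r^{-d}\sum_ib_{z,i}\psi_z(x_i)p(x_i)$, the hubs form a Riemann sum of mesh at most $C_0h$, and the non-hubs contribute at most $C_0/A$. The volume element is $(1+O(h^2))dy$. So the sum differs from $r^{-d}\int\psi_zp$ by at most $C_0/A$.

In this basis, the matrix of (2) is therefore within $C_0/A$ of the identity, and its right-hand side has norm at most $C_0/A$. This gives $|\omega_z|\le C_0/A\le1/2$. The other claims follow from $\sum_z\psi_z=1$ and the separation of the hubs. ∎

Suppose that, for each $z\in Z$, a function $f$ is within $\delta$ of an element of $\mathcal P_z^{2q}$ on $M\cap B(z,2r)$. Then (2) gives
$$\Big|\sum_im_if(x_i)-\int_Mf\Big|\le2B\delta .\tag{3}$$

Let $R_z$ be the reproducing kernel of $\mathcal P_z^q$ in $L^2(\psi_z\,d\mathrm{vol})$. It is bounded by $C_0r^{-d}$ on $B(z,2r)$. By (2),
$$P_zv=\sum_im_{z,i}v_iR_z(x_i,\cdot)$$
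is the least squares fit to $v$ from $\mathcal P_z^q$ with weights $m_{z,i}$. Define
$$\mathcal Iv=\sum_z\psi_zP_zv=\sum_iv_i\varphi_i,\qquad \varphi_i=\sum_zm_{z,i}\,\psi_z\,R_z(x_i,\cdot).$$
Then
$$\sum_i\varphi_i=1,\qquad \int_M\varphi_i=m_i,\qquad \int_M|\varphi_i|\le C_0m_i,\qquad \operatorname{supp}\varphi_i\subset B(x_i,4r).\tag{4}$$

**Remark 2.** The vertex weights must be estimated even if the sampling density $\varrho$ is known. Suppose that a graph has degrees proportional to the true importance weights $1/\varrho(x_i)$. An eigenvector $v$ with non-zero eigenvalue is orthogonal to constants for these weights, so
$$\|v-u_k\|_\infty\ge\frac{|\sum_iu_k(x_i)/\varrho(x_i)|}{\sum_i1/\varrho(x_i)} .$$
For $k\ge2$ and $\varrho$ bounded below, the right-hand side is of order $n^{-1/2}$ by the central limit theorem. Estimated weights improve on true weights in a similar way in [20, 21].

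## 4 Graph with Non-negative Edge Weights

Fix a smooth radial probability density $\kappa(|y|)$ on $\mathbb R^d$ that is positive exactly on the open unit ball. Define
$$F(t)=\int\kappa(|y|)\cos(ty_1)\,dy,\qquad K=F(\varepsilon\sqrt L).$$
The function $F$ is even, entire and rapidly decreasing on the real line with all its derivatives. It satisfies $F(t)=1-\sigma t^2+O(t^4)$ for some $\sigma>0$. The operator $K$ is self-adjoint, $K1=1$, and $Ku_k=F(\varepsilon\sqrt{\lambda_k})u_k$.

**Lemma 2.** *The kernel $K(x,x')$ vanishes for $|x-x'|>\varepsilon$. Moreover, $\varepsilon^dK(x,x')-\kappa(|x-x'|/\varepsilon)\to0$ as $\varepsilon\to0$, uniformly in $x,x'$ and $M\in\mathcal M$.*

*Proof.* The first claim follows from (S3), since $K$ is an average of wave operators with $|t|\le\varepsilon$.

For the second, fix $\eta>0$. There is a finite combination $F_0$ of the functions $e^{-jt^2}$, $j\ge1$, with $|F-F_0|\le\eta(1+t^2)^{-d}$. To find it, cut off $F$ continuously at large $t$, multiply by $e^{t^2}$, and apply the Weierstrass theorem in the variable $e^{-t^2}$.

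By the eigenfunction expansion and the Cauchy–Schwarz inequality, the kernel of $(F-F_0)(\varepsilon\sqrt L)$ is bounded by
$$\eta\sup_x(1+\varepsilon^2L)^{-d}(x,x)=\frac{\eta}{(d-1)!}\sup_x\int_0^\infty t^{d-1}e^{-t}H_{\varepsilon^2t}(x,x)\,dt\le C\eta\varepsilon^{-d}.$$
The same bound holds on $\mathbb R^d$, where $F(\varepsilon\sqrt{-\Delta})$ has kernel $\varepsilon^{-d}\kappa(|x-x'|/\varepsilon)$. For $F_0$, the kernels on $M$ and on $\mathbb R^d$ differ by $o(\varepsilon^{-d})$ at equal distances, by (S2). Since $\eta$ is arbitrary, the claim follows. ∎

Put $V_{ij}=\int_M\varphi_iK\varphi_j$. This matrix is symmetric and has row sums $m_i$. By (4), Lemma 2 and $r/\varepsilon=1/A$,
$$\Big|V_{ij}-\kappa\Big(\frac{|x_i-x_j|}{\varepsilon}\Big)\frac{m_im_j}{\varepsilon^d}\Big|\le\frac{C_0}{A}\,\frac{m_im_j}{\varepsilon^d},\qquad V_{ij}=0\ \text{ if }|x_i-x_j|>1.1\varepsilon .\tag{5}$$

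The matrix $V$ may have negative entries near the boundary of its support, and it may have too many entries. We collect the unwanted ones in
$$E_{ij}=\begin{cases}V_{ij}&\text{if neither $x_i$ nor $x_j$ is a hub},\\ \min(V_{ij},0)&\text{otherwise}.\end{cases}$$
Deleting them would spoil the order of accuracy, so we reroute them. For $|x_i-x_j|\le1.1\varepsilon$, let $z_{ij}=z_{ji}$ be a hub nearest to $(x_i+x_j)/2$. It is within $2h+O(\varepsilon^2)$ of this midpoint, hence within $0.6\varepsilon$ of both endpoints. With $\delta_i$ the $i$-th coordinate vector, define
$$a_{ij}=\delta_i-e_{z_{ij},i},\qquad W=V-\sum_{i,j}E_{ij}\,a_{ij}a_{ji}^T .\tag{6}$$
By (1), the vectors $a_{ij}$ and $a_{ji}$ annihilate $\mathcal P^q_{z_{ij}}$. The correction therefore has almost no effect on smooth functions.

**Lemma 3.** *Let $V$ be any symmetric matrix satisfying (5). For large $A$, the matrix $W$ in (6) is symmetric and non-negative, and $W\mathbf 1=V\mathbf 1$. Every edge of $W$ contains a hub and has length at most $1.1\varepsilon$. Moreover,*
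$$W_{ij}\ge\frac{m_im_j}{C_0\varepsilon^d}\qquad\text{if $x_j$ is a hub and }|x_i-x_j|\le0.7\varepsilon .$$

*Proof.* Symmetry follows from $E=E^T$. The row sums are unchanged because $a_{ij}^T\mathbf 1=0$. Expanding (6) gives $W=(V-E)+\Theta$, where
$$\Theta=\sum_{i,j}E_{ij}\big(\delta_ie_{z_{ij},j}^T+e_{z_{ij},i}\delta_j^T-e_{z_{ij},i}e_{z_{ij},j}^T\big).$$
The matrix $V-E$ is non-negative and vanishes on pairs of non-hubs. The matrix $\Theta$ is supported on pairs that contain a hub and have length at most $0.6\varepsilon+0.1\varepsilon$.

By (5), negative entries of $V$ have size at most $C_0m_im_j/(A\varepsilon^d)$. By Lemma 1, the non-hubs within $1.1\varepsilon$ of $x_i$ have mass at most $C_0\varepsilon^d/A$. These two facts give
$$\sum_j|E_{ij}|\le C_0m_i/A .$$
By (1), the $l$-th entry of any $e_{z,i}$ is at most $C_0m_l/\varepsilon^d$ in absolute value. So the first two terms of $\Theta$ contribute at most $C_0m_lm_{l'}/(A\varepsilon^d)$ to $|\Theta_{ll'}|$. The third contributes at most
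$$\sum_{i:\,|x_i-x_l|\le\varepsilon}\frac{C_0m_i}{A}\,\frac{m_lm_{l'}}{\varepsilon^{2d}}\le\frac{C_0}{A}\,\frac{m_lm_{l'}}{\varepsilon^d}.$$
On a pair that contains a hub and has length at most $0.7\varepsilon$, we conclude that
$$W_{ll'}\ge\Big(\min_{[0,0.7]}\kappa-\frac{C_0}{A}\Big)\frac{m_lm_{l'}}{\varepsilon^d}.$$
On all other pairs $W=V-E$. Taking $A$ large completes the proof. ∎

We now fix $A$, depending only on $d$ and $\beta$, so that Lemma 3 holds even when the constant in (5) is doubled.

## 5 Graph Construction on an Unknown Manifold

The construction uses $M$ only through the local integrals
$$\int_M\psi_zp,\qquad \int_M(\psi_{z'}p')\,K(\psi_zp).\tag{7}$$
Here $z,z'\in Z$, and $p,p'$ are monomials of degree at most $2q$ in $\Pi_z(x-z)/r$ and $\Pi_{z'}(x-z')/r$. The second integral vanishes unless $|z-z'|\le\varepsilon+4r$. Everything else is determined by $X$.

We estimate (7) on local polynomial surfaces, as in [1]. Let $\widehat\Phi^z$ be the least squares polynomial of degree $q$ fitting $(I-\Pi_z)(x-z)$ as a function of $\Pi_z(x-z)$, over $x\in Y_z$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $|y|\le5\varepsilon$ and supported in $|y|\le10\varepsilon$. Equip $\mathbb R^d$ with the metric
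$$\widehat g=I+\chi\,(\nabla\widehat\Phi^z)^T\nabla\widehat\Phi^z .$$
We compute (7) with the volume and the Laplacian of $\widehat g$. The functions $\psi_zp$ and $\psi_{z'}p'$ are evaluated at $z+y+\widehat\Phi^z(y)$ for $|y|\le5\varepsilon$ and set to zero elsewhere. Each unordered pair $\{z,z'\}$ with $|z-z'|\le\varepsilon+4r$ is treated once, which preserves symmetry.

Let $\widehat W$ be the result of Sections 3 and 4 with these estimates in place of (7), and put $\widehat m_i=\sum_j\widehat W_{ij}$. This is our estimator. It depends only on $X$, $h$, $d$ and $\beta$.

**Lemma 4.** *The matrix $\widehat W$ is a graph with the support and lower bound properties of Lemma 3. It satisfies*
$$|\widehat W_{ij}-W_{ij}|\le Ch^{\beta-d}m_im_j,\qquad |\widehat m_i-m_i|\le Ch^\beta m_i .$$

*Proof.* We first show that each integral in (7) is estimated with error $O(h^{\beta+d})$. Comparison with the Taylor polynomial of $\Phi^z$ gives
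$$|\widehat\Phi^z-\Phi^z|\le Ch^\beta,\qquad|\nabla\widehat\Phi^z-\nabla\Phi^z|\le Ch^{\beta-1}\qquad(|y|\le10\varepsilon).$$
Define $g$ like $\widehat g$, with $\Phi^z$ in place of $\widehat\Phi^z$. By (S3), the true integrals (7) can be computed in $(\mathbb R^d,g)$. Both gradients are $O(h)$, so $|\widehat g-g|\le Ch^\beta$. This gain of one order is familiar from surface finite elements [13].

The evaluation point $x=z+y+\Phi^z(y)$ moves by a vector $\xi$ with $\Pi_z\xi=0$ and $|\xi|\le Ch^\beta$. For any $z''\in Z$ within $O(h)$ of $z$, we have
$$|\Pi_{z''}\xi|\le Ch|\xi|,\qquad |(x-z'')^T\xi|\le Ch^2|\xi| .$$
Hence $\Pi_{z''}(x-z'')/r$ and $|x-z''|^2/r^2$ change by $O(h^\beta)$, and so do $\psi_zp$ and $\psi_{z'}p'$.

Next, subtract the weak formulations of $(1+\varepsilon^2L)w=f$ for the two metrics, and test with the difference of the solutions. This shows that the two resolvents differ by $O(h^\beta)$ in operator norm on $L^2(dy)$. After conjugation by $(\det g)^{1/4}$ and $(\det\widehat g)^{1/4}$, respectively, they are self-adjoint on $L^2(dy)$ and still differ by $O(h^\beta)$.

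The operator $K$ is obtained by applying $t\mapsto F(\sqrt{1/t-1})$ to the resolvent. This function extends from $(0,1]$ to a smooth compactly supported function on $\mathbb R$. It is therefore Lipschitz on self-adjoint operators, by Fourier inversion and $\|e^{isR}-e^{isR'}\|\le|s|\,\|R-R'\|$. Thus the two versions of $K$ differ by $O(h^\beta)$. The functions in (7) are bounded and have supports of volume $O(h^d)$, which proves the claimed error.

By the proof of Lemma 1, the systems defining $\omega_z$ and $R_z$ are uniformly well conditioned. So $m_{z,i}$ has relative error $O(h^\beta)$, and the coefficients of $r^dR_z$ have error $O(h^\beta)$. It follows that the estimate of $V$ satisfies $|\widehat V_{ij}-V_{ij}|\le Ch^{\beta-d}m_im_j$. For small $h$ it satisfies (5) with a doubled constant, and Lemma 3 applies.

Finally, $V\mapsto E$ is entrywise 1-Lipschitz, and the vectors $a_{ij}$ depend only on $X$. Applying the calculation for $\Theta$ in Lemma 3 to the change in $E$ gives the bound on $\widehat W-W$. Summing over $j$ gives the bound on the degrees. ∎

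## 6 Convergence of the Eigenvectors

Put $\tau=\sigma\varepsilon^2$, and define
$$S=\mathrm{diag}(\widehat m)^{-1}\widehat W,\qquad \mathcal L=\frac{I-S}{\tau},\qquad \nu(\lambda)=\frac{1-F(\varepsilon\sqrt\lambda)}{\tau}.$$
On bounded intervals, $\nu(\lambda)=\lambda+O(h^2)$ and $\nu'(\lambda)=1+O(h^2)$. The graph Laplacian $\mathcal L$ is self-adjoint for $\langle v,w\rangle=\sum_i\widehat m_iv_iw_i$. Write
$$|v|_s^s=\sum_i\widehat m_i|v_i|^s,\qquad |\nabla v|_s^s=\sum_i\widehat m_i\sum_{j\in Y,\ |x_i-x_j|\le5h}\Big|\frac{v_i-v_j}{h}\Big|^s .$$
The lower bound on the edge weights gives
$$\langle v,\mathcal Lv\rangle=\frac1{2\tau}\sum_{i,j}\widehat W_{ij}(v_i-v_j)^2\ge c\,|\nabla v|_2^2 .\tag{8}$$

We need three lemmas. The first shows that, although an eigenfunction is only $C^\beta$ in a chart, it gains one order at the point of tangency. The argument follows the pointwise regularity theory of Calderón and Zygmund [8].

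**Lemma 5.** *Let $u=u_k$ with $\lambda_k\le\Lambda$. For every hub $z$, there is a polynomial $p$ of degree at most $q$, with coefficients bounded by $C$, such that*
$$|u(x)-p(\Pi_z(x-z))|\le Ch^{\beta+1}\qquad\text{on }M\cap B(z,2\varepsilon).$$

*Proof.* We first use the exact tangent chart at $z$. Its metric is $g=I+\nabla\Phi_z^T\nabla\Phi_z$. Put $a=\sqrt{\det g}\,g^{-1}$, and define $a_0$ in the same way from the Taylor polynomial of $\Phi_z$ of degree $\lfloor\beta\rfloor$. The two gradients are $O(|y|)$ and differ by $O(|y|^{\beta-1})$. Hence $|a-a_0|\le C|y|^\beta$. On a ball of fixed radius,
$$-\mathrm{div}(a_0\nabla u)=\lambda_k\sqrt{\det g}\;u+\mathrm{div}f,\qquad f=(a-a_0)\nabla u,\qquad |f(y)|\le C|y|^\beta .$$
With $G$ as in (S4), let
$$w(y)=-\int\nabla_{y'}G(y,y')\cdot f(y')\,dy' .$$
The function $u-w$ is bounded and solves an equation with smooth coefficients and a $C^{\beta-1}$ right-hand side. By the Schauder estimates, it is bounded in $C^{\beta+1}$ near the origin.

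In the integral for $w$, replace $\nabla_{y'}G$ by its Taylor polynomial of degree $q$ in $y$ at $0$. The term of degree $l$ is at most $C|y|^l|y'|^{1-d-l}$. It is integrable against $f$ because $l\le q<\beta+1$. We obtain a polynomial with bounded coefficients, whose difference from $w(y)$ is at most a constant times
$$\int_{|y'|\le2|y|}\Big(|y-y'|^{1-d}+\sum_{l\le q}|y|^l|y'|^{1-d-l}\Big)|y'|^\beta dy'+|y|^{q+1}\int_{|y'|>2|y|}|y'|^{\beta-d-q}dy' .$$
Since $\beta<q<\beta+1$, both terms are $O(|y|^{\beta+1})$. This proves the lemma in the exact tangent chart.

Now write $x-z=y+\Phi^z(y)$ with $y=\Pi_z(x-z)$. The tangent projection has norm $O(h)$ on the kernel of $\Pi_z$, and $\Phi^z$ is a polynomial up to $O(h^\beta)$. So the exact tangent coordinate is a polynomial in $y$ up to $O(h^{\beta+1})$. Compose the two polynomials and discard the terms of degree above $q$. ∎

**Lemma 6.** *For $\lambda_k\le\Lambda$, the residual $\rho_k=(\mathcal L-\nu(\lambda_k))u_k$ satisfies*
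$$|\langle\rho_k,v\rangle|\le Ch^\beta(|v|_1+|\nabla v|_1)\qquad\text{for all }v\in\mathbb R^n .$$
*In particular, taking $v=\delta_i$ gives $\|\rho_k\|_\infty\le Ch^{\beta-1}$.*

*Proof.* Call a linear form in $v$ *negligible* if it is bounded by $Ch^{\beta+2}(|v|_1+|\nabla v|_1)$. With $u=u_k$ and $\mu=F(\varepsilon\sqrt{\lambda_k})=1-O(h^2)$, we must show that $v^T(\widehat W-\mu\,\mathrm{diag}\,\widehat m)u$ is negligible. We use two sufficient conditions.

* (a) The coefficient of $v_i$ is $O(h^{\beta+2}m_i)$.
* (b) The form is a sum of forms indexed by hubs $z$. Each involves only points within $O(h)$ of $z$, has coefficients $O(h^{\beta+1}m_i)$, and vanishes at $v=\mathbf 1$.

To see that (b) suffices, replace $v_i$ by $v_i-v_z$. Join $x_i$ to $z$ by a path of boundedly many steps of length at most $5h$, all of whose vertices after $x_i$ are hubs. Such a path exists because $Y$ is $2h$-dense. Summing and using the mass bounds in Lemma 1 gives $Ch^{\beta+2}|\nabla v|_1$.

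The operator $P_z$ reproduces $\mathcal P_z^q$ and is bounded in the maximum norm. By Lemma 5, $|P_zu-u|\le Ch^{\beta+1}$ on $M\cap B(z,2r)$. So $w=\mathcal Iu-u$ is $O(h^{\beta+1})$ on $M$. Since $Ku=\mu u$,
$$v^T(V-\mu\,\mathrm{diag}\,m)u=\sum_z\int\mathcal Iv\,(K-1)(\psi_zw)+(1-\mu)\int w\,\mathcal Iv+\mu\Big[\int\mathcal Iv\,\mathcal Iu-\sum_im_iv_iu(x_i)\Big].$$
The first sum satisfies (b), by (4), Lemma 2 and $K1=1$. The second term satisfies (a). By (2), $\int\psi_zP_zv\,P_zu=\sum_im_{z,i}v_iP_zu(x_i)$. Using also $\sum_z\psi_z(\mathcal Iv-P_zv)=0$, we can write the bracket as
$$\sum_z\int\psi_z(\mathcal Iv-P_zv)(P_zu-u)+\sum_z\sum_im_{z,i}\,v_i\,(P_zu-u)(x_i).$$
Both sums satisfy (b). For the second, note that least squares residuals are orthogonal to constants.

Passing from $V$ to $W$ adds $-\sum_{i,j}E_{ij}(a_{ij}^Tv)(a_{ji}^Tu)$. By (1) and Lemma 5, $|a_{ji}^Tu|\le Ch^{\beta+1}$. Grouping the pairs according to $z_{ij}$ shows that this form satisfies (b).

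Passing from $W$ and $m$ to $\widehat W$ and $\widehat m$ adds
$$-\frac12\sum_{i,j}(\widehat W_{ij}-W_{ij})(u(x_i)-u(x_j))(v_i-v_j)+(1-\mu)\sum_i(\widehat m_i-m_i)u(x_i)v_i .$$
On edges, $|u(x_i)-u(x_j)|\le Ch$. By Lemma 4, the first sum satisfies (b) when grouped by the hub nearest to $x_i$, and the second satisfies (a). ∎

Let $T=(\mathcal L+I)^{-1}=\tau((1+\tau)I-S)^{-1}$. It has non-negative entries, and $T\mathbf 1=\mathbf 1$. We convert Lemma 6 into a uniform bound by estimating the discrete Green function with the method of Boccardo and Gallouët [3].

For this we interpolate vectors as follows. For hubs $j$, normalize the functions $(2.5h-|x-x_j|)_+$ to a partition of unity $\chi_j$ on $M$, and put $\widetilde w=\sum_{j\in Y}w_j\chi_j$. Each $\chi_j$ is $C/h$-Lipschitz and is at least $c$ on $M\cap B(x_j,h)$. Overlapping supports belong to hubs within distance $5h$. Therefore
$$\|\widetilde w\|_{L^2}\le C|w|_2,\qquad \|\nabla\widetilde w\|_{L^2}\le C|\nabla w|_2 .\tag{9}$$

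**Lemma 7.** *For $\lambda_k\le\Lambda$, we have $\|T\rho_k\|_\infty\le Ch^\beta$. Moreover, if $v=tTv+f$ with $0\le t\le\Lambda+2$, then*
$$\|v\|_\infty\le C(|v|_2+\|f\|_\infty).\tag{10}$$

*Proof.* Fix a hub $i$, and let $g=T\delta_i/\widehat m_i$. Then $(Tv)_i=\langle g,v\rangle$, $g\ge0$ and $|g|_1=1$. Put
$$\phi=1-(1+g)^{-1/(2d+1)},\qquad w=(1+g)^{d/(2d+1)}.$$
Testing $(\mathcal L+I)g=\delta_i/\widehat m_i$ with $\phi$ gives $\langle\mathcal Lg,\phi\rangle\le\phi_i\le1$. As functions of $g$, the derivative of $\phi$ is a constant times the squared derivative of $w$. The Cauchy–Schwarz inequality therefore gives
$$(w_j-w_l)^2\le C(g_j-g_l)(\phi_j-\phi_l).$$
By (8), $|\nabla w|_2\le C$. Also $|w|_2\le C$, since $w^2\le1+g$.

By (9), (S1) and $w\ge0$, we obtain $\sum_{j\in Y}h^dw_j^{2+2/d}\le C$. A non-hub $l$ is adjacent only to hubs and satisfies $(1+\tau)g_l=(Sg)_l$. So $w_l$ is at most the largest value of $w$ at an adjacent hub. Hence $|w|_{2+2/d}\le C$.

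Since $1+g=w^{2+1/d}$, this says that $|g|_{(2d+2)/(2d+1)}\le C$. Furthermore,
$$|g_j-g_l|\le3\max(w_j,w_l)^{1+1/d}|w_j-w_l|,$$
so the Cauchy–Schwarz inequality gives $|\nabla g|_1\le C$. Lemma 6 and Hölder's inequality now yield, at every hub $i$,
$$|(T\rho_k)_i|\le Ch^\beta,\qquad |(Tv)_i|\le C|v|_{2d+2}.$$

At a non-hub $l$, we use $(1+\tau)(Tv)_l=\tau v_l+(STv)_l$, whose last term is an average over hubs. Since $\tau\|\rho_k\|_\infty\le Ch^{\beta+1}$, the first claim follows. We also get, for every $\eta>0$,
$$\|Tv\|_\infty\le\tau\|v\|_\infty+C\|v\|_\infty^{d/(d+1)}|v|_2^{1/(d+1)}\le(\tau+\eta)\|v\|_\infty+C_\eta|v|_2 .$$
Taking $\eta$ and $h$ so small that $(\Lambda+2)(\tau+\eta)\le1/2$ proves (10). ∎

Let $\widehat\nu_1\le\widehat\nu_2\le\cdots$ be the eigenvalues of $\mathcal L$, with eigenvectors $\widehat u_k$ orthonormal for $\langle\cdot,\cdot\rangle$. Let $\widehat U_J$ be the span of $\{\widehat u_k:k\in J\}$, and $Q_J$ the orthogonal projection onto it.

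**Theorem 1.** *There are constants $C$ and $h_0$, depending only on $\mathcal M$, $\Lambda$ and $\gamma$, such that the following holds for every $M\in\mathcal M$ and every finite $h$-dense set $X\subset M$ with $h\le h_0$.*

1. *The graph $\widehat W$ has symmetric non-negative weights and at most $Cn$ edges, each of length at most $Ch$.*
2. *For every isolated block $J$,*
$$\max_{k\in J}\|Q_Ju_k-u_k\|_\infty\le Ch^\beta,\qquad \mathrm{dist}(\widehat U_J,U_J(M))\le Ch^\beta .$$
*If $J=\{k\}$, then after a choice of sign, $\max_i|\widehat u_k(x_i)-u_k(x_i)|\le Ch^\beta$.*
3. *For $\lambda_k\le\Lambda$, we have $|\widehat\nu_k-\nu(\lambda_k)|\le Ch^\beta$. Inverting the known function $\nu$ therefore estimates $\lambda_k$ with error $O(h^\beta)$.*

*Proof.* Every edge contains a hub, and each point has boundedly many hubs within distance $1.1\varepsilon$. This proves part 1.

Take $\Lambda'\ge\Lambda+1$, to be chosen below. Let $U\subset\mathbb R^n$ be spanned by the $u_k$ with $\lambda_k\le\Lambda'$. Its dimension is bounded, by (S2). For these indices, (3) and Lemmas 4 and 5 give
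$$\langle u_k,u_l\rangle=\delta_{kl}+O(h^\beta).\tag{11}$$
Lemma 7, applied with $\Lambda'$, gives
$$u_k=(1+\nu(\lambda_k))Tu_k+T\rho_k,\qquad\|T\rho_k\|_\infty=O(h^\beta).\tag{12}$$
Thus, up to $O(h^\beta)$ in operator norm, $T$ is block diagonal on $U\oplus U^\perp$, and its first block has eigenvalues $1/(1+\nu(\lambda_k))$.

We bound the second block. Let $v\perp U$ with $|v|_2=1$, and put $w=Tv$. Then $\langle w,\mathcal Lw\rangle+|w|_2^2=\langle v,w\rangle\le1$. Let $f$ be the $L^2(M)$ projection of $\widetilde w$ onto the eigenfunctions with $\lambda_k\le\Lambda'$. By (8) and (9), $\|\widetilde w-f\|_{L^2}\le C/\sqrt{\Lambda'}$, with $C$ independent of $\Lambda'$. By (S1), $f$ has Lipschitz constant at most $C_{\Lambda'}$. For $x\in M\cap B(x_i,h)$,
$$|w_i-f(x_i)|\le\max_{j\in Y,\ |x_i-x_j|\le5h}|w_i-w_j|+|\widetilde w(x)-f(x)|+C_{\Lambda'}h .$$
Square this inequality, average over $x$, and sum with weights $\widehat m_i$. Balls of radius $h$ have mass $O(h^d)$, so
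$$\langle v,Tv\rangle=\langle v,w-f\rangle\le|w-f|_2\le C/\sqrt{\Lambda'}+C_{\Lambda'}h .$$
Choose $\Lambda'$, and then $h_0$, so that the right-hand side is at most $1/(\Lambda+3)$. Weyl's inequality now gives $\widehat\nu_k=\nu(\lambda_k)+O(h^\beta)$ whenever $\lambda_k\le\Lambda+1$, and $\widehat\nu_k\ge\Lambda+1-o(1)$ for all other $k$. This proves part 3.

It also shows that $|\widehat\nu_l-\nu(\lambda_k)|\ge\gamma/2$ for $k\in J$ and $l\notin J$. Fix $k\in J$ and put $e=(I-Q_J)u_k$. By (12),
$$e=(1+\nu(\lambda_k))Te+(I-Q_J)T\rho_k .$$
The spectral gap gives $|e|_2\le Ch^\beta$. By (10) with $f=0$, the eigenvectors $\widehat u_l$, $l\in J$, are uniformly bounded. So $Q_J$ is bounded in the maximum norm. A second application of (10) gives $\|e\|_\infty\le Ch^\beta$.

By (11), $Q_J$ therefore moves each vector of $U_J(M)$ by at most $Ch^\beta$ times its maximum norm. It maps $U_J(M)$ onto $\widehat U_J$, since the dimensions agree. This gives the bound on $\mathrm{dist}$. If $J=\{k\}$, then $|Q_Ju_k|_2=1+O(h^\beta)$ by (11), and normalizing gives the last claim of part 2. ∎

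**Corollary 1.** *Let $x_1,\dots,x_n$ be independent, with any measurable density $\varrho\ge\varrho_{\min}>0$ on $M\in\mathcal M$. Take $h=(C_1\log n/n)^{1/d}$ with a sufficiently large constant $C_1$. For large $n$, with probability at least $1-1/n$, the graph has $O(n)$ edges and all errors in Theorem 1 are $O((\log n/n)^{\beta/d})$.*

*Proof.* Cover $M$ by $O(h^{-d})$ balls of radius $h/2$ centered on $M$. Each is empty with probability at most $\exp(-c\varrho_{\min}nh^d)$. A union bound shows that $X$ is $h$-dense with the stated probability. ∎

## 7 Maximum Accuracy of Arbitrary Estimators

We now compare the graph with arbitrary estimators $\widehat U$ of $U_J(M)$ based on $X$. Throughout this section $J=\{2,\dots,d+2\}$. On the unit sphere $\mathbb S^d$, this block corresponds to the linear functions. By the min–max principle, it remains isolated, with $\Lambda=d+1$ and $\gamma=1/2$, under small $C^1$ perturbations of the sphere.

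**Theorem 2.** *Let $B$ be sufficiently large and $\varrho_{\min}$ sufficiently small in terms of $d$ and $\beta$. Consider the manifolds in $\mathcal M$ for which $J$ is isolated.*

1. *For every small $h$ and every estimator, there are such a manifold $M$ and an $h$-dense set $X\subset M$ with $\mathrm{dist}(\widehat U,U_J(M))\ge ch^\beta$.*
2. *For independent samples, every $\eta>0$ and all large $n$,*
$$\inf_{\widehat U}\ \sup_{M,\ \varrho\ge\varrho_{\min}}\Pr\big[\mathrm{dist}(\widehat U,U_J(M))\ge n^{-\beta/d-\eta}\big]\ge\tfrac13 .$$

*Proof.* Write $\theta_1$ for the first coordinate of $\theta\in\mathbb S^d$. For $a=0,1$, consider the radial graphs
$$M_a=\{(1+s_a(\theta))\theta:\theta\in\mathbb S^d\},\qquad \|s_a\|_{C^\beta}\le C,\quad|s_a|\le C\ell^\beta,\quad|\nabla s_a|\le C\ell^{\beta-1},$$
where $\ell\le h$ and $h^{\beta+1}=o(\ell^\beta)$. They belong to $\mathcal M$ for large $B$. We claim that, if $X\subset M_0\cap M_1$ is $h$-dense in both and $h$ is small, then
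$$\int_{\mathbb S^d}\theta_1(s_1-s_0)\ge c\ell^\beta\quad\Longrightarrow\quad\mathrm{dist}(U_J(M_0),U_J(M_1))\ge c'\ell^\beta .\tag{13}$$

The metric of $M_0$, pulled back to the sphere, converges uniformly to the round metric. The resolvents therefore converge in norm, as in Lemma 4. So the eigenspace of block $J$ on $M_0$ contains a function $f_0$ whose pullback is $\theta_1+o(1)$ in $L^2$. It is bounded by (S1). Extend $f_0$ to be constant along rays.

The projections $\Pi_z$ depend only on $X$. They are within $O(h)$ of the nearby tangent projections of $M_0$, $M_1$ and the sphere. Moving radially from $M_0$ to $M_1$ near $z$ thus changes $\Pi_z(x-z)$ by $O(h\ell^\beta)$. By Lemma 5 on $M_0$, the function $f_0$ is locally polynomial up to $O(h^{\beta+1})$ on $M_1$ as well.

Let $f_1$ belong to the eigenspace of block $J$ on $M_1$, with $\max_X|f_1|\le C$. It has integral zero, and its $L^2$ norm is bounded by (11). Applying (3) on $M_1$ gives
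$$\sum_im_i(f_0-f_1)(x_i)=\int_{M_1}f_0+O(h^{\beta+1}).$$
Relative to the sphere, the volume element of $M_a$ is $1+d\,s_a+O(\ell^{2\beta-2})$. Since $\int_{M_0}f_0=0$ and $\beta>2$,
$$\int_{M_1}f_0=d\int_{\mathbb S^d}\theta_1(s_1-s_0)+o(\ell^\beta).$$
Hence $\max_X|f_0-f_1|\ge c''\ell^\beta$ for every such $f_1$. Rescaling $f_0$ into the unit ball proves (13).

For part 1, let $X$ be a maximal $h/2$-separated subset of the sphere. Take $\ell=h$ and $s_0=0$. For every sample point with $\theta_1\ge1/2$, place a smooth non-negative bump of height $h^\beta$ and radius $h/10$, centered at distance $h/5$ from that point. Let $s_1$ be the sum of these bumps. They have bounded overlap and vanish on $X$, so (13) applies. The estimator sees the same data on both manifolds, and the triangle inequality proves part 1.

For part 2, we use two priors with matching moments, a technique from [23]. Fix $0<\alpha<\min(1,d\eta)/\beta$ and an integer $k>1/\alpha$. Put $\ell=n^{-(1+\alpha)/d}$, and take $h$ as in Corollary 1. Then $h^{\beta+1}=o(\ell^\beta)$ and $n^{-\beta/d-\eta}=o(\ell^\beta)$.

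Choose a number of order $\ell^{-d}$ of disjoint caps of radius $\ell$ in $\{\theta_1\ge1/2\}$. Each cap receives two parameters, $\xi\in\{0,1\}$ and $t\in[0,1/2]$.

* If $\xi=1$, add a smooth non-negative bump of height $\ell^\beta$, supported in the concentric cap of radius $\ell/2$.
* Multiply the uniform density by $1-t$ on this inner cap, and spread the removed mass uniformly over the rest of the cap.

Push the resulting distribution radially onto the perturbed sphere. Its density is at least $\varrho_{\min}$, and the probability of each cap does not depend on the parameters.

Let $P_{\xi,t}$ be the law of an observation conditioned on a given cap. It is affine in $t$. Extended to $t=1$, it puts no mass on the bump, so $P_{0,1}=P_{1,1}$. Choose distinct $t_0,\dots,t_k\in[0,1/2]$, and let $w_0,\dots,w_k$ be the Lagrange weights for extrapolation to $t=1$. Then $\sum_lw_l=1$, and
$$\sum_lw_l\big(P_{1,t_l}^{\otimes j}-P_{0,t_l}^{\otimes j}\big)=0\qquad(j\le k).\tag{14}$$

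Under both priors, each cap independently selects $t=t_l$ with probability proportional to $|w_l|$. Prior 1 sets $\xi=1$ exactly when $w_l>0$. Prior 0 sets $\xi=1$ exactly when $w_l<0$. By (14), the two laws of the sample agree conditionally on any allocation of observations to caps with at most $k$ in each cap. The remaining allocations have probability at most
$$C\ell^{-d}(Cn\ell^d)^{k+1}=O(n^{1-k\alpha})\to0 .$$
We can therefore couple the two experiments, with manifolds $M_0$ and $M_1$, so that their samples coincide with probability tending to one.

The means of $\xi$ under the two priors differ by the positive constant $1/\sum_l|w_l|$. By Chebyshev's inequality, the hypothesis of (13) holds with probability tending to one. The sample is also $h$-dense in both manifolds with probability tending to one. So any estimator has error at least $c'\ell^\beta/2$, with probability at least $1/2-o(1)$, under one of the priors. This proves part 2. ∎

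## 8 Conclusion

We determined the optimal uniform accuracy for estimating Laplace–Beltrami eigenfunctions on an unknown $C^\beta$ manifold. It is of exact order $h^\beta$ over $h$-dense samples, and the minimax exponent for independent samples is $\beta/d$. The eigenvectors of a sparse graph with symmetric non-negative weights attain both. Non-negativity limits how well a graph approximates the operator, but it costs nothing in the order of accuracy of the eigenvectors.

For independent samples, our upper and lower bounds differ by a factor $n^{o(1)}$. We assumed noiseless observations, no boundary, and known $d$, $\beta$ and $h$. The constants are large, and we treated the local integrals on the fitted surfaces as computed exactly. Finding a construction with small constants, and one that tolerates noise, remains future work.
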